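# Bounded Lagrangian Branch-and-Bound Trees for Random Pooling Problems with Many Pools and Few Products

Claude

*Autonomous unpublished manuscript*

We study spatial branch-and-bound for pooling problems with $p$ pools whose data, including transport costs, are drawn independently from a density bounded above and below on a box. The numbers of products, qualities, and inputs per pool are fixed. We dualize only the product constraints, solve the node relaxations exactly, and bisect the pool qualities. For almost all prices, specifications, and demands per pool, we prove that this algorithm stops at an exact global optimum after a number of nodes that is bounded in probability as $p\to\infty$. Suppose also that there are at least two products and two inputs per pool and that some quality requirement binds in the limit. Then, with high probability, every polyhedral relaxation built pool by pool, independently of the costs and of $p$, needs $2^{\Omega(p)}$ nodes under single-pool branching. The upper bound follows from a theorem on random separable semialgebraic programs.

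## 1. Introduction

In a pooling problem, raw materials are mixed in tanks whose contents are then blended into products with quality specifications. The model is bilinear and is usually solved to global optimality by spatial branch-and-bound.

Adhya, Tawarmalani, and Sahinidis [1] proposed a Lagrangian bound for this purpose and showed that it can be strictly stronger than the McCormick bound. They also pointed out that the choice of constraints to dualize trades the strength of the bound against the difficulty of the subproblem. A stronger bound matters only if it shrinks the search tree. Many relaxations have been compared since, but we know of no theorem that measures their effect on the tree for typical instances of growing size.

This paper gives such a theorem for $p$ random pools that supply a fixed number of products. In the model of section 2, and for almost all market data, we prove two results.

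* **Lagrangian bounds (theorem 7.3).** Dualize the product constraints and keep the pool balances in the subproblems. For every $\eta>0$ there is an $N$, independent of $p$, such that for all large $p$ branch-and-bound stops within $N$ nodes with probability at least $1-\eta$. No optimality or feasibility tolerance is used.
* **Polyhedral bounds (theorem 7.5).** Assume at least two products, at least two inputs per pool, and a quality requirement that binds in the limit. Relax each pool by a polytope that does not depend on the costs or on $p$, and branch on one pool at a time. With high probability, $2^{\Omega(p)}$ nodes are needed even to reach a small fixed relative gap.

The second result covers the McCormick relaxation, the $pq$-relaxation, and the Lagrangian relaxation of [1], which dualizes the pool balances as well. Thus the choice of dualized constraints makes the difference between a bounded tree and an exponential one. This is so even for a single quality, where the bound of [1] equals the McCormick bound.

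Section 2 states the model, and section 3 reviews earlier work. Section 4 defines the algorithm. Section 5 studies a single subproblem. Section 6 bounds the tree for a general class of separable programs. Section 7 applies that bound to pooling and proves the exponential lower bound.

## 2. Problem Description

There are $p$ pools, $r$ products, and $l$ qualities, and each pool has $n$ input streams of its own. Stream $i$ of pool $j$ has flow $f_{ij}$, unit cost $c_{ij}$, and qualities $\lambda_{ijw}$. Pool $j$ has qualities $q_{jw}$ and sends $x_{jk}$ to product $k$ at unit transport cost $e_{jk}$. Product $k$ has price $d_k$, demand $s_kp$, and specifications $Z_{kw}$.

**(P)**
$$\min\ \sum_{j,i}c_{ij}f_{ij}+\sum_{j,k}(e_{jk}-d_k)x_{jk}$$
$$\text{s.t.}\quad \sum_jx_{jk}\le s_kp,\qquad \sum_j(q_{jw}-Z_{kw})x_{jk}\le0 \tag{1}$$
$$\sum_if_{ij}=\sum_kx_{jk},\qquad q_{jw}\sum_kx_{jk}=\sum_i\lambda_{ijw}f_{ij} \tag{2}$$
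$$0\le f_{ij}\le F_{ij},\qquad 0\le x_{jk}\le U_{jk},\qquad 0\le q_{jw}\le 1.$$

This is the formulation of [1] with zero lower bounds on the flows and with transport costs added, as in [15].

**The random model.** Fix $n,r,l\ge1$ and $\bar e\in(0,1]$, which may be arbitrarily small. The data $(\lambda,F,U,c,e)$ of different pools are independent and identically distributed. Their density lies between two positive constants on the box in which $e_k\in[0,\bar e]$ and all other entries lie in $[0,1]$. Uniform data are the basic example. The *market data* $d_k\in(0,1)$, $Z_{kw}\in(0,1)$, and $s_k>0$ are fixed.

We treat (P) as a special case of a separable program with $m$ linking rows, whose optimal value we denote by OPT:

**(S)**
$$\min\ \sum_{j=1}^p\big(c_j\cdot z_j+g_j(z_j)\big)\quad\text{s.t.}\quad\sum_{j=1}^pa_j(z_j)\le pb,\qquad z_j\in X_j.$$

Here $(X_j,g_j,a_j)=(X_{t_j},g_{t_j},a_{t_j})$ for a finite-dimensional parameter $t_j$.

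**Assumption A.** The sets $X_t\subset[0,1]^\nu$ are nonempty and compact. The functions $g_t:X_t\to\mathbb R$ and $a_t:X_t\to\mathbb R^m$ are continuous and bounded in norm by $K$, and $a_t$ is $K$-Lipschitz. These sets and functions are semialgebraic jointly in $(t,z)$. The pairs $(t_j,c_j)$ are independent and identically distributed. Given $t_j$, the vector $c_j$ has a density on $[0,1]^\nu$ bounded by $K$.

For a pool, take $t=(\lambda,F,U)$, $z=(f,x)$, cost vector $(c,e)$, and $g=-d\cdot x$. The set $X_t$ is the polytope of balanced flows within their bounds. Write $T=\sum_if_i$ and $q_w=\sum_i\lambda_{iw}f_i/T$. The components of $a$ are $x_k$ and $(q_w-Z_{kw})x_k$, with $a(0)=0$. Since $x_k\le T$, the partial derivatives of $q_wx_k$ are bounded by 1 on $X_t\setminus\{0\}$. Hence assumption A holds.

Throughout, $C$ denotes a constant that depends on the model but not on $p$. "With high probability" means with probability tending to 1 as $p\to\infty$.

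## 3. Literature Review

Ben-Tal et al. [3] and Dür and Horst [13] showed that partitioning drives Lagrangian duality gaps to zero in the limit. Finite termination is known for special structures such as separable concave programs [20].

The pooling problem is strongly NP-hard even with one quality and two products [15]. Its relaxations include the $pq$-relaxation [21], the piecewise-linear relaxations analyzed by Dey and Gupte [9], and nonlinear convex relaxations [19]. Dey et al. [10] showed that the convex hull of a pool with input and output bounds need not be polyhedral. Jalilian and Kocuk [17] showed that it is second-order cone representable.

For separable programs, the Shapley–Folkman lemma gives gap estimates that do not grow with the number of blocks [2, 22]. Vanishing gaps were obtained by Bonnans et al. [6] for smooth coupling and by Dey and Xu [12] for blocks with a local smoothness property. Hübner [16] bounds the probability of a zero gap when some blocks are convex. These results concern the root relaxation.

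The closest work is on random 0–1 programs with $p$ variables and a fixed number of rows. Dyer and Frieze [14] proved an integrality gap of $O(\log^2p/p)$. Dey, Dubey, and Molinaro [8] deduced that branch-and-bound trees have polynomial size with good probability, and Borst et al. [7] treated Gaussian data. Dey, Molinaro, and Xu [11] proved a quasi-polynomial bound for branch-and-price on random two-stage binary programs. In these problems a variable can be branched on only once along a path. In spatial branching, even the finiteness of the tree must be proved.

We borrow three ideas from that literature. From [14] and [7] we take conditioning on the dual solution and repairing a rounded solution with columns of small reduced cost. From [8] we take the reduced-cost inequality, which appears below as (3). The new steps are the estimates of section 5, which give exact termination for continuous blocks, and the deletion argument of lemma 6.4, which removes the dependence on $p$.

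## 4. Lagrangian Lower Bounding

A *subdivision scheme* assigns to each $t$ an infinite binary tree of closed convex sets, called *cells*, with the following properties.

* The root contains $X_t$, and each cell is the union of its two children.
* Each cell depends semialgebraically on $t$.
* Along any infinite branch, the intersection of $X_t$ with all the cells is a convex set, possibly empty, on which $g_t$ and $a_t$ are affine.

Bisecting a longest edge of a box in $z$-space is one such scheme. For pooling we branch only on qualities, as in [1]. Starting from $[0,1]^l$, we bisect the first longest edge of a box $[q^L,q^U]$, whose cell is
$$\Big\{z\in X_t:\ q^L_wT\le\sum_i\lambda_{iw}f_i\le q^U_wT\ \text{ for all }w\Big\}.$$
The third property holds because $a$ is linear once $q$ is fixed.

Fix a scheme. For one block and a cell $B$, define
$$L(z;c,u)=c\cdot z+g(z)+u\cdot a(z),\qquad h_B(c,u)=\min_{z\in X\cap B}L(z;c,u),$$
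and let $M_B(c,u)$ be the set of minimizers. We omit $B$ for the root cell, and we write $L_j(z;u)$, $h_j(u)$, $M_j(u)$ for block $j$.

A node is a list of cells $(B_1,\dots,B_p)$. Its bound is
$$\sup_{u\ge0}\ \sum_jh_{j,B_j}(u)-pb\cdot u,$$
and a maximizer is called a *multiplier* of the node. The dual function at the root is $\theta(u)=\sum_jh_j(u)-pb\cdot u$.

For (P), this dualizes (1) and retains (2). Each subproblem has fixed size, and at the root it has a closed form. Indeed, for fixed $T$ it is bilinear over a product of two polytopes, so some optimum has at most one $f_i$ and one $x_k$ strictly between their bounds. For each such pattern the objective is a linear combination of $1$, $T$, and $1/T$. Evaluating $\theta$ therefore takes $O(p)$ arithmetic operations and square roots.

A *mixture* at a node is a list of finitely supported probability measures $\mu_j$ on $X_j\cap B_j$. Its cost is $\sum_j\mathbb E_{\mu_j}[c_j\cdot z+g_j]$, and its usage is $\sum_j\mathbb E_{\mu_j}a_j$. The following is standard.

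**Proposition 4.1.** *The bound of a node is the least cost of a mixture with usage at most $pb$. If it is finite, some optimal mixture has all but at most $m$ of the $\mu_j$ equal to point masses. If $u$ is a multiplier, every optimal mixture has $\mu_j$ supported on $M_{j,B_j}(u)$ and satisfies complementary slackness.*

**Proof.** Apply the minimax theorem on the compact convex set of cost–usage vectors of mixtures. This gives the first and last statements. For the second, fix the atoms of an optimal mixture and take a basic optimal solution of the linear program in the weights, which has $p+m$ rows. □

**Algorithm LBB.** Start with the root as the only open node, and repeat the following steps.

1. Select an open node of least bound. If that bound is infinite, report infeasibility. Otherwise take an optimal mixture with at most $m$ measures that are not point masses, and let $\bar z_j$ be the mean of $\mu_j$.
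2. If $\bar z$ is feasible for (S) and its cost does not exceed the bound, stop.
3. If some $\bar z_j\notin X_j$, choose such a $j$. Otherwise choose a $j$ with $g_j(\bar z_j)>\mathbb E_{\mu_j}g_j$, or with $a_{ji}(\bar z_j)>\mathbb E_{\mu_j}a_{ji}$ for a row $i$ that $\bar z$ violates.
4. Replace the node by the two nodes obtained by subdividing $B_j$.

A choice in step 3 exists whenever step 2 fails. The open nodes cover the feasible set, so every selected node has bound at most OPT. In particular, the algorithm can stop in step 2 only at a global optimum. Our results hold however the remaining choices are made.

## 5. Properties of the Lagrangian Subproblem

Assumption A is in force in this section and the next. We use the following facts about semialgebraic sets [4, 23].

* They are closed under first-order definitions and admit semialgebraic selections.
* The domain of a semialgebraic function splits into finitely many $C^1$ manifolds on which the function is $C^1$.
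* A null semialgebraic set has positive codimension, and $\dim(\operatorname{cl}S\setminus S)<\dim S$ for nonempty $S$.
* If $S\subset\mathbb R^\nu\times\mathbb R^k$ has codimension at least 2, then so does its fiber over almost every point of $\mathbb R^k$.
* In a semialgebraic family, the number of connected components is uniformly bounded. The same holds for the number of intervals of continuity and monotonicity of a function of one variable.

**Lemma 5.1.** *For each semialgebraic family of real functions there is a constant $C$ with the following property. If a member $\psi$ is defined on a subset of a cube of side $\delta$ in $\mathbb R^\nu$ and takes values in an interval of length $\eta$, then $\int|\nabla\psi|\le C\eta\,\delta^{\nu-1}$.*

**Proof.** On each line parallel to axis $i$, the function has boundedly many monotone pieces. Hence the integral of $|\partial_i\psi|$ along the line is at most $C\eta$. Integrate over the lines and sum over $i$. □

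A block *has a tie* in a set $V\subset\mathbb R^m$ if $M(c,u)$ contains two distinct points for some $u\in V$. Let $H(u)=\mathbb E\,h(c,u)$.

**Lemma 5.2.**

*(a) Fix $t$, a ball $V$ of radius $\rho$, and a cube of side $\delta$. The costs $c$ in the cube for which the block has a tie in $V$ have volume at most $C\rho\,\delta^{\nu-1}$. In particular, a random block has a tie in $V$ with probability at most $C\rho$.*

*(b) For each $u$, the set $M(c,u)$ is almost surely a single point $z(c,u)$. The gradient $\nabla H(u)=\mathbb E\,a(z(c,u))$ is Lipschitz on $\mathbb R^m$.*

**Proof.** (a) On the set of costs in question, select a point $u(c)\in V$ at which the tie occurs, semialgebraically in all parameters. Almost every $c$ in this set is an interior point at which $u(\cdot)$ and $h(\cdot,u(\cdot))$ are differentiable.

For $z\in M(c,u(c))$, the function $c'\mapsto L(z;c',u(c'))-h(c',u(c'))$ is nonnegative and vanishes at $c$. Hence $z+Du(c)^{\top}a(z)$ is the same for all such $z$. Two distinct minimizers give
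$$|z-z'|=|Du(c)^\top(a(z)-a(z'))|\le K\|Du(c)\|\,|z-z'|,$$
so $\|Du(c)\|\ge1/K$. Now apply lemma 5.1 to the coordinates of $u(\cdot)$.

(b) The concave function $h(\cdot,u)$ is differentiable almost everywhere, and there its gradient is the only minimizer. Danskin's theorem and dominated convergence give the formula for $\nabla H$.

The function $\psi=h(\cdot,u)-h(\cdot,u')$ satisfies $|\psi|\le K|u-u'|$, and its gradient is $z(c,u)-z(c,u')$ almost everywhere. Lemma 5.1 gives $\mathbb E|z(c,u)-z(c,u')|\le C|u-u'|$. Since $a$ is Lipschitz, so is $\nabla H$. □

Ties occur on hypersurfaces, and an optimal multiplier will often lie on some of them. We therefore show that finitely many subdivisions suffice outside a set of codimension *two*.

Fix a set $I$ of rows, and let $\mathbb R^I$ be the space of vectors $u$ that vanish outside $I$. We use three definitions.

* A subset of $X$ is *flat* if it is convex and $g$ and the $a_i$, $i\in I$, are affine on it.
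* A pair $\omega=(c,u)\in\mathbb R^\nu\times\mathbb R^I$ is *settled* if, at some depth, every cell $B$ either misses $M(\omega)$ or has $M_B(\omega')$ flat for all $\omega'\in\mathbb R^\nu\times\mathbb R^I$ near $\omega$.
* A vector $u\in\mathbb R^I$ is *regular for $I$* if, for almost every $t$, the costs $c\in\mathbb R^\nu$ with $(c,u)$ unsettled have zero $(\nu-1)$-dimensional Hausdorff measure.

**Theorem 5.3.** *Almost every $u\in\mathbb R^I$ is regular for $I$. If $I$ is empty, $u=0$ is regular.*

**Proof.** Fix $t$. Let $\Sigma$ be the set of $\omega$ for which $\hat M(\omega)=\{(z,a_I(z)):z\in M(\omega)\}$ is not contained in a line. Split $\Sigma$ into manifolds on which $h$ is $C^1$. For $z\in M(\omega)$, the function $L(z;\cdot)-h$ has a minimum at $\omega$. Therefore, as in the projection formula of [5], differences of points of $\hat M(\omega)$ are normal to the manifold through $\omega$. So $\Sigma$ has codimension at least 2.

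For a cell $B$, let $Y_B$ be the set of $\omega$ for which $M_B(\omega)$ is not flat. This set is semialgebraic. It is null because, for each $u$ and almost every $c$, there is at most one minimizer. Hence $\Sigma_B=\operatorname{cl}Y_B\setminus Y_B$ has codimension at least 2.

We claim that every $\omega$ outside $\Sigma$ and all the $\Sigma_B$ is settled. Since $\hat M(\omega)$ lies in a line, $M(\omega)$ has finitely many components, each a point or a segment on which $a_I$ is affine. As $L$ is constant there, $g$ is affine too. So each component is flat.

Suppose that at every depth some cell meets two components. By König's lemma, there is an infinite branch whose cells all meet the same two components. By compactness, the intersection of these cells with $X$ meets both. This intersection is convex and $L$ is affine on it. Thus a segment in $M(\omega)$ joins the two components, which is a contradiction.

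At some depth, therefore, every cell $B$ meets at most one component. If it meets one, $M_B(\omega)=M(\omega)\cap B$ is flat. Then $\omega\notin Y_B$, and hence $\omega\notin\operatorname{cl}Y_B$. This proves the claim.

For almost every $u$, the fibers of the countably many sets $\Sigma,\Sigma_B$ all have dimension at most $\nu-2$. The pairs $(t,u)$ for which this fails form a countable union of semialgebraic sets, so Fubini's theorem completes the proof. □

Let $u^\circ$ be regular for $I$. For an integer $D\ge1$, let $V_D=\{u\in\mathbb R^I:|u-u^\circ|\le1/D\}$. A block is *$D$-good* if there is a depth, at most $D$, at which every cell $B$ satisfies one of the following:

(i) $h_B(c,u)>h(c,u)+1/D$ for all $u\in V_D$;

(ii) $M_B(c,u)$ is flat for all $u\in V_D$.

A $D$-good block is also $(D+1)$-good.

**Corollary 5.4.** *There are numbers $\varepsilon_D\to0$ such that, for every ball $V\subset\mathbb R^m$ of any radius $\rho$,*
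$$\Pr(\text{the block has a tie in }V\text{ and is not }D\text{-good})\le\varepsilon_D\,\rho.$$

**Proof.** For fixed $t$, let $\varepsilon_D(t)$ be the supremum, over all balls, of $1/\rho$ times the volume of the corresponding set of costs in $[0,1]^\nu$. Rational balls suffice, so $\varepsilon_D(t)$ is measurable. It is at most $C$ by lemma 5.2(a).

For almost every $t$ and any $\eta>0$, the costs with $(c,u^\circ)$ unsettled can be covered by open cubes whose sides satisfy $\sum_i\delta_i^{\nu-1}<\eta$. The rest of $[0,1]^\nu$ is compact. By the definition of settled and the continuity of $h$ and $h_B$, each of its points has a neighborhood that is $D$-good for some $D$. So one $D$ serves for all of them. Applying lemma 5.2(a) to the cubes gives $\varepsilon_D(t)\le C\eta$ for large $D$.

Thus $\varepsilon_D(t)\to0$ almost surely. Take $\varepsilon_D=K\,\mathbb E\,\varepsilon_D(t)$. □

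## 6. Lagrangian Relaxation and the Size of the Tree

Let $\Theta(u)=H(u)-b\cdot u$ be the limiting dual function. The next assumption says that some blocks act as divisible streams near break-even, and that these streams span all directions.

**Assumption B.** The function $\Theta$ has a maximizer $u^\circ$ on $\mathbb R^m_+$. There are $\gamma>0$, a neighborhood $W$ of $u^\circ$ in $\mathbb R_+^m$, and $J$ disjoint sets of block data, called *classes*, each of positive probability, with the following properties.

* A block in a class has a segment $[z^0,z^1]\subset X$, depending measurably on its data, on which $g$ and $a$ are affine and which contains $M(c,u)$ for all $u\in W$. Write $\Delta=a(z^1)-a(z^0)$, and call $\varphi(u)=L(z^1;c,u)-L(z^0;c,u)$ the *margin*.
* Given the class and the vectors $a(z^0),a(z^1)$, the law of $\varphi(u^\circ)$ is at least $\gamma$ times Lebesgue measure on $[-\gamma,\gamma]$.
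* For every unit vector $v$, there are a class and a sign $\sigma$ such that $\sigma\,v\cdot\Delta\ge\gamma$ throughout the class.

Let $I=\{i:\partial_i\Theta(u^\circ)=0\}$ be the set of rows that *bind in the limit*. For $i\notin I$ we have $\partial_i\Theta(u^\circ)<0$ and $u_i^\circ=0$.

We take $W$ to be the intersection of $\mathbb R^m_+$ with a small closed ball about $u^\circ$. We choose it so that $|(u-u^\circ)\cdot\Delta|\le\gamma/2$ on $W$ and
$$\mathbb E\max\{a_i(z):z\in M(c,u),\ u\in W\}<b_i\qquad(i\notin I).$$
The latter is possible because the left side tends to $\partial_iH(u^\circ)$ as $W$ shrinks. Let $u^*$ be the maximizer of $\theta$ on $W$ of least norm.

**Lemma 6.1.** *The maximizer $u^\circ$ is unique. For fixed $N$ and $\eta>0$, the following holds with high probability at all nodes that have at most $N$ subdivided blocks and no empty set $X_j\cap B_j$. Multipliers exist, and they lie in $W\cap\mathbb R^I$ within $\eta$ of $u^\circ$. Every optimal mixture has slack greater than $2mK$ in each row outside $I$.*

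**Proof.** Let $u\in W$ with $u\ne u^\circ$. By assumption B, with positive probability a block has margins of strictly opposite signs at $u^\circ$ and $u$. So $\Theta$ is not affine on $[u^\circ,u]$. Since the maximizers form a convex set, $u^\circ$ is the only one.

We may take $\eta$ smaller than the radius of $W$. The functions $h_j$ are $K$-Lipschitz, so $\theta/p\to\Theta$ uniformly on $W$ by the law of large numbers. With high probability, $\theta(u^\circ)$ thus exceeds $\theta(u)$ by a fixed positive multiple of $p$ whenever $u\ge0$ and $|u-u^\circ|=\eta$. On $W$, the dual function of the node differs from $\theta$ by at most $CN$. By concavity, its maximizers exist and lie within $\eta$ of $u^\circ$.

By proposition 4.1, the atoms of the unsubdivided blocks are then minimizers for some $u\in W$. The choice of $W$ and the law of large numbers give slack of order $p$ in each row outside $I$. Complementary slackness gives $u\in\mathbb R^I$. □

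In particular, $u^*$ is a root multiplier with high probability.

Put $Q=\lceil2mK/\gamma\rceil$ and $C_0=4JQ$. Fix an integer $\kappa\ge1$, and set
$$\tau=C_1\kappa/p,\qquad\rho=2\tau/\gamma,$$
where $C_1$ is chosen below. No constant $C$ or $C_i$ depends on $\kappa$.

A block in a class is a *reserve of sign $\sigma$* if $\tau<\sigma\varphi_j(u^*)\le2\tau$. Let $\mathcal E$ be the event that every class contains at least $C_0\kappa$ reserves of each sign.

**Lemma 6.2.** *For a suitable $C_1$, we have $\Pr(\mathcal E)\ge1-2J\exp(-\kappa)-o(1)$.*

**Proof.** Condition on the class of each block, on all data of the blocks in no class, and on $a_j(z_j^0),a_j(z_j^1)$ for the others. The numbers $\varphi_j(u^\circ)$ remain independent. On $W$, up to an additive constant,
$$\theta(u)=\Psi(u)+\sum_j\min\{0,\varphi_j(u)\},\qquad\varphi_j(u)=\varphi_j(u^\circ)+(u-u^\circ)\cdot\Delta_j.$$
Here $\Psi$ is a fixed concave function and the sum runs over the blocks in classes.

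For a pattern $\boldsymbol\sigma=(\sigma_j)$ with entries in $\{-1,0,1\}$, let $u_{\boldsymbol\sigma}$ be the least-norm maximizer on $W$ of
$$\theta_{\boldsymbol\sigma}(u)=\Psi(u)+\sum_{\sigma_j=-1}u\cdot\Delta_j+\sum_{\sigma_j=0}\min\{0,\varphi_j(u)\}.$$
It depends only on the margins with $\sigma_j=0$.

Near any point at which the margins have sign pattern $\boldsymbol\sigma$, the difference $\theta-\theta_{\boldsymbol\sigma}$ is constant. Being the least-norm maximizer of a concave function on a convex set is a local property. Hence the pattern at $u^*$ is $\boldsymbol\sigma$ if and only if the pattern at $u_{\boldsymbol\sigma}$ is $\boldsymbol\sigma$, and in that case $u^*=u_{\boldsymbol\sigma}$.

Now condition also on the pattern at $u^*$ and on the margins with $\sigma_j=0$. The other margins are independent, each restricted only by $\sigma_j\varphi_j(u_{\boldsymbol\sigma})>0$. Once $2\tau\le\gamma/2$, each of these blocks is a reserve with probability at least $\gamma\tau$.

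A block with $\sigma\varphi_j(u^\circ)>\gamma/2$ has sign $\sigma$ throughout $W$. So, with high probability, each class has at least a fixed positive multiple of $p$ blocks of each sign at $u^*$. For such patterns, the number of reserves of a given class and sign dominates a binomial variable whose mean is proportional to $C_1\kappa$. Choose $C_1$ so that this mean is at least $8C_0\kappa$. The Chernoff bound gives failure probability at most $\exp(-\kappa)$ for each class and sign. □

**Lemma 6.3.** *If $\mathcal E$ holds and $u^*$ is a root multiplier, then (S) is feasible and $\mathrm{OPT}\le\theta(u^*)+C_0\tau$.*

**Proof.** Take an optimal root mixture as in proposition 4.1, and replace each measure by one of its atoms. Each block now sits at a point of $M_j(u^*)$. The usage has changed by a vector $y$ with $|y|\le2mK$.

A reserve of sign $\sigma$ sits at an endpoint of its segment. Moving it along the segment changes the usage by any vector of $[0,\sigma\Delta_j]$ and raises $L_j(\cdot\,;u^*)$ by at most $2\tau$. Take $Q$ reserves of each class and sign. By assumption B, the sum of their segments $[0,\sigma\Delta_j]$ has support function at least $Q\gamma\ge2mK$ in every unit direction. It therefore contains $-y$.

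We obtain a point of $\prod_jX_j$ with exactly the usage of the mixture. It is feasible, and its cost exceeds that of the mixture by at most $2JQ\cdot2\tau=C_0\tau$. □

Assumption B also gives the following property on $\mathcal E$.

**(R)** *If $u\in W$ and $|u-u^*|>\rho$, then at least $C_0\kappa$ reserves have margins of strictly opposite signs at $u^*$ and $u$, and satisfy $|v\cdot\Delta_j|\ge\gamma$ for $v=(u-u^*)/|u-u^*|$.*

Indeed, choose a class with $\sigma v\cdot\Delta\ge\gamma$. Its reserves of sign $-\sigma$ have $\sigma\varphi_j(u)>-2\tau+\gamma\rho=0$.

Let $\mathcal T$ be the set of blocks that have a tie in the closed ball of radius $\rho$ about $u^*$.

**Lemma 6.4.** *Suppose that $u^\circ$ is regular for $I$. There are a constant $C_3$ and an integer $D=D(\kappa)$ such that, for large $p$,*
$$\Pr(\mathcal E,\ |\mathcal T|\ge C_3\kappa)\le\exp(-\kappa),\qquad\Pr(\mathcal E,\ \text{some block of }\mathcal T\text{ is not }D\text{-good})\le\exp(-\kappa).$$

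**Proof.** For a set $S$ of at most $\kappa$ blocks, let $u^S$ be the least-norm maximizer on $W$ of $\theta-\sum_{j\in S}h_j$. It is independent of the blocks in $S$.

We claim that $|u^S-u^*|\le\rho$ on $\mathcal E$. Suppose not, and move from $u^*$ to $u^S$ at unit speed. The slope of $\theta$ is initially at most 0. By (R) and concavity, it falls by at least $C_0\kappa\gamma$ before $u^S$ is reached. Deleting $S$ changes slopes by at most $\kappa K<C_0\kappa\gamma$. So $\theta-\sum_Sh_j$ is strictly decreasing on arrival at $u^S$, which is a contradiction.

Thus, if $\mathcal E$ holds and $S\subset\mathcal T$, every block of $S$ has a tie within $2\rho$ of $u^S$. For $|S|=\kappa$, independence and lemma 5.2(a) bound the probability of this by $(2C\rho)^\kappa$. Summing over $S$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\binom{|\mathcal T|}{\kappa}\Big]\le\Big(\frac{3p}{\kappa}\cdot2C\rho\Big)^\kappa=C_2^\kappa.$$
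Take an integer $C_3\ge3C_2$. Since $\binom{C_3\kappa}{\kappa}\ge C_3^\kappa$, Markov's inequality gives the first bound.

The same argument with $|S|=1$ and corollary 5.4 bounds the second probability by $2p\rho\,\varepsilon_D=4C_1\kappa\varepsilon_D/\gamma$. This is at most $\exp(-\kappa)$ for large $D$. □

**Theorem 6.5.** *Suppose that assumptions A and B hold and that $u^\circ$ is regular for $I$. There is a constant $C$, and for each integer $\kappa\ge1$ a number $N(\kappa)$, such that the following hold with probability at least $1-C\exp(-\kappa)-o(1)$ as $p\to\infty$.*

*(a) The duality gap at the root is at most $C\kappa/p$.*

*(b) All multipliers of all selected nodes lie within $C\kappa/p$ of $u^*$, and at most $C\kappa$ blocks are ever subdivided.*

*(c) Algorithm LBB stops at a global optimum of (S) after creating at most $N(\kappa)$ nodes.*

**Proof.** Work on the event that $\mathcal E$ holds, $|\mathcal T|<C_3\kappa$, all blocks of $\mathcal T$ are $D$-good, and lemma 6.1 holds with $N=C_3\kappa$ and $\eta=1/D$. This event has the stated probability. Take $p$ so large that $C_0\tau<1/D$. Lemma 6.3 gives (a).

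For $j\in\mathcal T$, let $D_j\le D$ be the depth in the definition of $D$-good. We prove by induction that every node created has the following property.

**(H)** *Each subdivided block $j$ belongs to $\mathcal T$, lies in no class, and has a cell of depth at most $D_j$.*

The root satisfies (H). Consider a selected node that satisfies (H). Its bound is at most OPT, so no $X_j\cap B_j$ is empty and lemma 6.1 applies. Let $u$ be any multiplier of the node, and let $\mu$ be the mixture chosen in step 1. Both $u$ and $u^*$ lie in $W\cap V_D$. Since $u^*\ge0$ and the usage of $\mu$ is at most $pb$,
$$\sum_j\mathbb E_{\mu_j}\big[L_j(z;u^*)-h_j(u^*)\big]\le\mathrm{OPT}-\theta(u^*)\le C_0\tau. \tag{3}$$
Every term on the left is nonnegative.

Suppose that $|u-u^*|>\rho$. The reserves given by (R) are unsubdivided by (H). Each sits at the endpoint that is optimal for $u$, and so contributes $|\varphi_j(u^*)|>\tau$ to (3). There are at least $C_0$ of them, which contradicts (3). Hence $|u-u^*|\le\rho$.

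Now let $j$ be chosen in step 3. We claim that $M_{j,B_j}(u)$ is not flat. If it were flat, $\bar z_j$ would lie in $X_j$, and the values of $g_j$ and of the $a_{ji}$, $i\in I$, at $\bar z_j$ would equal their means. Block $j$ could then be chosen only because of a violated row outside $I$. But passing from $\mu$ to $\bar z$ changes the usage by at most $2mK$, so lemma 6.1 excludes such a violation.

If $j$ is unsubdivided, it therefore has a tie at $u$, and $j\in\mathcal T$. It lies in no class, since the minimizers of a block in a class form a point or its whole segment. If $j$ is already subdivided, both facts follow from (H).

Finally, suppose that $B_j$ has depth $D_j$. Alternative (ii) fails at $u$, so (i) holds at $u^*$. Block $j$ then contributes more than $1/D>C_0\tau$ to (3), which is impossible. So $B_j$ has depth less than $D_j$, and both children satisfy (H).

This proves (b). By (H), the tree has depth at most $C_3\kappa D$. As (S) is feasible, the algorithm must stop in step 2, and (c) holds with $N(\kappa)=2^{C_3\kappa D+1}$. □

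The regularity hypothesis excludes only a null set of right-hand sides. Indeed, $b_I=\nabla_IH(u^\circ)$, and the Lipschitz map $\nabla_IH$ sends the null set of theorem 5.3 to a null set.

## 7. Comparisons of Trees for the Pooling Problem

### 7.1. Lagrangian Bounds

Let $u_k$ and $u_{kw}$ be the multipliers of the demand and quality rows. Write $\lambda_i$ for the quality vector of input $i$. Define the net price of product $k$ and the unit profit of input $i$ in that product by
$$\pi_k(\lambda)=d_k-u_k-\sum_wu_{kw}(\lambda_w-Z_{kw}),\qquad P_{ik}=\pi_k(\lambda_i)-c_i-e_k.$$
For $T>0$,
$$-L=\sum_{i,k}P_{ik}f_ix_k/T. \tag{4}$$

**Lemma 7.1.** *The random pooling model satisfies assumption B for all market data. At $u^\circ$ we have $\pi_k(0)>0$ and $\mathbb E\,x_k>0$ for every $k$.*

**Proof.** Let each pool with $\lambda_{1w}<\min_kZ_{kw}$ for all $w$ send $\varepsilon\min\{F_1/r,U_k\}$ of input 1 to each product $k$. Leave the other pools idle. For small $\varepsilon>0$, the expected usage is strictly below $b$ in every row. Hence $\Theta(u)\to-\infty$ at a linear rate on $\mathbb R^m_+$, and a maximizer $u^\circ$ exists. Evaluate $\pi_k$ at $u^\circ$.

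Suppose that $\pi_k(0)\le0$. Then $P_{ik}<0$ for all $i$, almost surely. Setting $x_k$ to zero and scaling $f$ down improves any solution with $x_k>0$. So demand $k$ is slack in the limit and $u_k^\circ=0$. This gives $\pi_k(0)\ge d_k>0$, a contradiction.

Also $\pi_k(Z_k)\le d_k<1$. Thus the open set $\{\lambda\in(0,1)^l:0<\pi_k(\lambda)<1\}$ is nonempty. Choose $l+1$ affinely independent points in it, with all points distinct as $k$ varies.

For each product $k$ and each of its chosen points $\lambda$, choose interior pool data such that:

* every input has quality $\lambda$, and $c_i>c_1$ for $i>1$;
* $P_{1k}=0$, and $P_{1k'}\ne0$ for $k'\ne k$;
* $F_1>\sum_{k'}U_{k'}$.

The class is a small box around these data, and $W$ is small. Throughout the class and $W$, we then have $P_{ik'}<P_{1k'}$ for all $i>1$ and all $k'$. The signs of $P_{1k'}$ for $k'\ne k$ are constant.

By (4), an optimal solution uses only input 1. It sets $x_{k'}=U_{k'}$ if $P_{1k'}>0$ and $x_{k'}=0$ if $P_{1k'}<0$. All minimizers therefore lie on the segment along which $x_k$ runs from 0 to $U_k$, and $a$ is linear there. The margin is $U_k(c_1+e_k-\pi_k(\lambda_1))$. The vector $\Delta$ equals $U_k(1,\lambda_1-Z_k)$ in the rows of product $k$ and is zero elsewhere.

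Make the sides of the box in $c_1$ and $\lambda_1$ much shorter than the side in $e_k$. Given all data except $e_k$, the margin at $u^\circ$ then has a density bounded below on a fixed interval around 0. The vectors $\Delta$ at the $r(l+1)=m$ centers form a basis of $\mathbb R^m$, so the last condition of assumption B holds for small boxes.

Pools of these classes with negative margin ship product $k$. Hence $\mathbb E\,x_k>0$. □

**Lemma 7.2.** *For almost all market data, $u^\circ$ is regular for $I$. For almost all market data such that $r\ge2$ and $I$ contains a quality row, some difference $\pi_k-\pi_{k'}$ is nonconstant at $u^\circ$.*

**Proof.** Fix a candidate set $I$, and let $I'$ be its set of quality rows. Write $u'=(u_{kw})$ and $\alpha_k=\pi_k(0)$. Then
$$L=c\cdot f+(e-\alpha)\cdot x+\sum_{k,w}u_{kw}q_wx_k.$$
The market data and the demand multipliers only translate $e$. They do not affect flatness, since they involve only linear terms. So whether $u\in\mathbb R^I$ is regular depends only on $I'$ and $u'$.

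By theorem 5.3, the irregular $u'$ lie in a null set $\mathcal N\subset\mathbb R^{I'}$ that does not depend on the market data. It is empty if $I'$ is empty. If $I'$ is nonempty and $r\ge2$, add to $\mathcal N$ the proper subspace on which all products have the same quality multipliers.

The expectations $\bar x_k=\mathbb E\,x_k$ and $\bar\xi_{kw}=\mathbb E\,q_wx_k$ at the minimizer are functions of $(\alpha,u')$ alone. They are Lipschitz by lemma 5.2(b). If $I$ is the binding set, then at $u^\circ$ we have $\bar x_k>0$ and

* $Z_{kw}=\bar\xi_{kw}/\bar x_k$ for $(k,w)\in I'$;
* $s_k=\bar x_k$ if demand $k$ binds;
* $d_k=\alpha_k-\sum_{w:(k,w)\in I'}u_{kw}\bar\xi_{kw}/\bar x_k$ if it does not.

These equations give $r+|I'|$ of the market data as a locally Lipschitz function of $(\alpha,u')\in\mathbb R^r\times\mathbb R^{I'}$. The image of the part of $\mathbb R^r\times\mathcal N$ on which all $\bar x_k>0$ is therefore null. There are finitely many sets $I$, so the lemma follows. □

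Theorem 6.5 and lemmas 7.1 and 7.2 give the first main result.

**Theorem 7.3.** *Consider the random model of section 2. For almost all market data and every $\eta>0$, there is an $N$ such that the following holds with probability at least $1-\eta$ for all sufficiently large $p$. The root duality gap is at most $N/p$, and algorithm LBB, bisecting pool qualities only, stops at an exact global optimum of (P) after at most $N$ nodes.*

### 7.2. Polyhedral Bounds

A *pool-wise polyhedral relaxation* assigns to each $t=(\lambda,F,U)$ a finite union of polytopes
$$R_t\supset\{(z,a_t(z)):z\in X_t\}.$$
These sets are uniformly bounded and measurable in $t$. They may depend on the market data, but not on the costs $(c,e)$ or on $p$. There is no limit on the number of facets.

Examples are the McCormick and $pq$-relaxations, their fixed piecewise-linear refinements, and any fixed level of reformulation–linearization within a pool. The Lagrangian of [1] is another. In primal form, it imposes the linearized balances (2) on the convex hull of the bilinear terms over a box, and that hull is a polytope.

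A *tree based on $R$* is a binary tree in which each branching splits the current feasible set of one pool into two nonempty parts. Branching on a quality always qualifies, since an idle pool can have any quality. A node is bounded by minimizing the cost subject to the linking rows. Each pool not yet branched on is relaxed to $R_t$. Every other pool may be given any valid relaxation, or be treated exactly.

The hull of a pool need not be polyhedral [10]. We need the more specific fact that its curved part is exposed at $u^\circ$ with positive probability.

**Lemma 7.4.** *Let $n\ge2$, and suppose that some difference $\pi_k-\pi_{k'}$ is nonconstant at $u^\circ$. With positive probability, $t$ is such that $h_t(\cdot,u^\circ)$ is not piecewise linear on the box of costs.*

**Proof.** If $h_t(\cdot,u^\circ)$ is piecewise linear on that box, its set of gradients there is finite. These sets form a semialgebraic family, so the finite ones have uniformly bounded size. The function is then a minimum of at most $C$ affine functions with bounded coefficients. Moreover, $h_t$ depends continuously on $t$, uniformly on the box. The set of $t$ for which it is piecewise linear is thus closed. It suffices to find one $t$ outside this set, possibly on the boundary of the data box.

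Number the two products 1 and 2. Set all capacities to zero except those of these products and of inputs 1 and 2. The function $\min\{\pi_1,\pi_2\}$ is positive at 0 and less than 1 at $Z_1$. After possibly exchanging the products, we can therefore choose $\lambda_2\in(0,1)^l$ with
$$0<\pi_2(\lambda_2)<1,\qquad A_2:=(\pi_1-\pi_2)(\lambda_2)>0.$$
Choose $\lambda_1$ nearby with
$$A_1:=\pi_2(\lambda_1)>0,\qquad\chi:=A_2-(\pi_1-\pi_2)(\lambda_1)>0.$$

Take $e=0$, $c_1=0$, $c_2=\pi_2(\lambda_2)+\varepsilon$, $F_1=U_1=\beta$, and $F_2=U_2=1$. Substituting $f_2=T-f_1$ and $x_2=T-x_1$ in (4) gives
$$-L=(A_1+\varepsilon)f_1+A_2x_1-\chi f_1x_1/T-\varepsilon T.$$
Since $f_1,x_1\le\beta$,
$$\chi f_1x_1/T+\varepsilon T\ge2\sqrt{\chi\varepsilon f_1x_1}\ge2\sqrt{\chi\varepsilon}\,(f_1+x_1-\beta).$$
If $2\sqrt{\chi\varepsilon}<\min\{A_1,A_2\}$, it follows that
$$-L\le\beta\big(A_1+\varepsilon+A_2-2\sqrt{\chi\varepsilon}\big).$$
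Equality holds at $f_1=x_1=\beta$ and $T=\beta\sqrt{\chi/\varepsilon}$.

Choose $\varepsilon_0>0$ small, and then $\beta>0$ small. For all $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$, the costs lie in their box and $\beta\le T\le1$, so this point is feasible. The optimal value is not piecewise linear in $\varepsilon$. □

**Theorem 7.5.** *Consider the random model of section 2 with $n,r\ge2$. For almost all market data for which some quality row binds in the limit, and for every pool-wise polyhedral relaxation $R$, there is a $\delta>0$ such that the following holds with high probability. Every tree based on $R$ whose leaves all have bounds above $\mathrm{OPT}-\delta p$ has at least $2^{\delta p}$ nodes.*

**Proof.** Let $h^R(c,u)$ be the minimum of the Lagrangian over $R_t$, and let $\Theta^R(u)=\mathbb E\,h^R(c,u)-b\cdot u$. The function $h^R(\cdot,u^\circ)$ is piecewise linear and is at most $h(\cdot,u^\circ)$. By lemmas 7.2 and 7.4, for a set of $t$ of positive probability the two differ on a nonempty open set of costs. Hence $\Theta^R(u^\circ)<\Theta(u^\circ)$.

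At every other $u\ge0$ we have $\Theta^R(u)\le\Theta(u)<\Theta(u^\circ)$, and $\Theta$ decreases linearly at infinity. By continuity, there is an $\varepsilon>0$ with
$$\Theta^R(u)+2\varepsilon(1+\|u\|_1)\le\Theta(u^\circ)\qquad\text{for all }u\ge0.$$

The functions $h^R_j(u)/(1+\|u\|_1)$ are uniformly Lipschitz functions of the point $(1,u)/(1+\|u\|_1)$ of a simplex. The law of large numbers therefore gives, with high probability,
$$\sum_jh^R_j(u)-p(b-\varepsilon\mathbf 1)\cdot u\le p\big(\Theta(u^\circ)-\varepsilon\big)\qquad\text{for all }u\ge0.$$
It also gives $\mathrm{OPT}\ge\theta(u^\circ)\ge p(\Theta(u^\circ)-\varepsilon/4)$.

By linear-programming duality, there are points of the sets $\operatorname{conv}R_{t_j}$ with total usage at most $p(b-\varepsilon\mathbf 1)$ and total cost at most $p(\Theta(u^\circ)-\varepsilon)$. In a basic solution, all but $m$ of these points are vertices and so belong to $R_{t_j}$.

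Consider a node of depth at most $\delta p$. For each pool that has been branched on, and for each of the at most $m$ exceptional pools, substitute a true point of its current feasible set. This changes the cost and each row by at most $C(\delta p+m)$. Choose $\delta\le\varepsilon/4$ with $C\delta<\varepsilon/2$. For large $p$, the new point is feasible for the relaxation at the node, and its cost is at most
$$p\big(\Theta(u^\circ)-\varepsilon/2\big)\le\mathrm{OPT}-\delta p.$$
So no such node is a leaf. As in Jeroslow's example [18], the tree is complete down to depth $\delta p$. □

Since $|\mathrm{OPT}|\le Cp$, the tolerance $\delta p$ allows a fixed positive relative gap. The binding hypothesis is easy to check for uniform data.

**Corollary 7.6.** *Let the pool data be uniform, and let $n,r\ge2$ and $l\ge1$. Theorems 7.3 and 7.5 both apply for almost all market data in which some $Z_{kw}\le1/2$.*

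**Proof.** Suppose that no quality row binds. Then all $u^\circ_{kw}$ vanish, so the optimal flows are independent of $\lambda$ and $\mathbb E\,q_wx_k=\frac12\mathbb E\,x_k$. Every quality row is slack and $\mathbb E\,x_k>0$. Hence every $Z_{kw}$ exceeds $1/2$. □

## 8. Conclusions

For random pooling problems with many pools, fixed remaining dimensions, and generic market data, dualizing only the product constraints gives exact termination with a tree whose size is bounded in probability. The multipliers move by only $O(1/p)$ during the search, so only a bounded number of pools ever need to be subdivided. Under the hypotheses of theorem 7.5, a fixed polyhedral relaxation errs in a positive fraction of the pools, and branching must correct these errors one pool at a time.

The results have limits. We count nodes and assume that the convex node problems are solved exactly. The constants are not explicit and may grow quickly with $n$, $r$, and $l$. We do not bound the expected size of the tree. The lower bound does not cover cuts that couple pools or depend on the costs. Finally, theorem 6.5(b) is in the spirit of the conjecture in [1] that dual information can be reused at successor nodes, but it does not bound the number of additional cutting planes.

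## Literature Cited

(1) Adhya, N.; Tawarmalani, M.; Sahinidis, N. V. A Lagrangian Approach to the Pooling Problem. *Ind. Eng. Chem. Res.* **1999**, *38*, 1956–1972.

(2) Aubin, J.-P.; Ekeland, I. Estimates of the Duality Gap in Nonconvex Optimization. *Math. Oper. Res.* **1976**, *1*, 225–245.

(3) Ben-Tal, A.; Eiger, G.; Gershovitz, V. Global Minimization by Reducing the Duality Gap. *Math. Program.* **1994**, *63*, 193–212.

(4) Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, 1998.

(5) Bolte, J.; Daniilidis, A.; Lewis, A.; Shiota, M. Clarke Subgradients of Stratifiable Functions. *SIAM J. Optim.* **2007**, *18*, 556–572.

(6) Bonnans, J. F.; Liu, K.; Oudjane, N.; Pfeiffer, L.; Wan, C. Large-Scale Nonconvex Optimization: Randomization, Gap Estimation, and Numerical Resolution. arXiv:2204.02366, 2022.

(7) Borst, S.; Dadush, D.; Huiberts, S.; Tiwari, S. On the Integrality Gap of Binary Integer Programs with Gaussian Data. *Math. Program.* **2023**, *197*, 1221–1263.

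(8) Dey, S. S.; Dubey, Y.; Molinaro, M. Branch-and-Bound Solves Random Binary IPs in Polytime. *Proc. SODA* **2021**; arXiv:2007.15192.

(9) Dey, S. S.; Gupte, A. Analysis of MILP Techniques for the Pooling Problem. *Oper. Res.* **2015**, *63*, 412–427.

(10) Dey, S. S.; Kocuk, B.; Santana, A. A Study of Rank-One Sets with Linear Side Constraints and Application to the Pooling Problem. arXiv:1902.00739, 2019.

(11) Dey, S. S.; Molinaro, M.; Xu, J. Probabilistic Analysis of Dual Decomposition on Random Two-Stage Stochastic Binary Packing Programs. arXiv:2604.23383, 2026.

(12) Dey, S. S.; Xu, J. Asymptotically Strong Dual of Smooth Nonconvex Problems: A Smooth Shapley–Folkman Perspective. arXiv:2601.19003, 2026.

(13) Dür, M.; Horst, R. Lagrange Duality and Partitioning Techniques in Nonconvex Global Optimization. *J. Optim. Theory Appl.* **1997**, *95*, 347–369.

(14) Dyer, M. E.; Frieze, A. M. Probabilistic Analysis of the Multidimensional Knapsack Problem. *Math. Oper. Res.* **1989**, *14*, 162–176.

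(15) Haugland, D. The Computational Complexity of the Pooling Problem. *J. Global Optim.* **2016**, *64*, 199–215.

(16) Hübner, T. Why Is the European Electricity Auction Often in Equilibrium? Duality Gaps in Partially Nonconvex Optimization. arXiv:2503.02464, 2025.

(17) Jalilian, M.; Kocuk, B. Improved Rank-One-Based Relaxations and Bound Tightening Techniques for the Pooling Problem. arXiv:2306.10810, 2023.

(18) Jeroslow, R. G. Trivial Integer Programs Unsolvable by Branch-and-Bound. *Math. Program.* **1974**, *6*, 105–109.

(19) Luedtke, J.; D'Ambrosio, C.; Linderoth, J.; Schweiger, J. Strong Convex Nonlinear Relaxations of the Pooling Problem. arXiv:1803.02955, 2018.

(20) Shectman, J. P.; Sahinidis, N. V. A Finite Algorithm for Global Minimization of Separable Concave Programs. *J. Global Optim.* **1998**, *12*, 1–36.

(21) Tawarmalani, M.; Sahinidis, N. V. *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming*; Kluwer: Dordrecht, 2002.

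(22) Udell, M.; Boyd, S. Bounding Duality Gap for Separable Problems with Linear Constraints. *Comput. Optim. Appl.* **2016**, *64*, 355–378.

(23) van den Dries, L. *Tame Topology and O-minimal Structures*; Cambridge University Press: Cambridge, 1998.
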